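# When Does Fixed Momentum Recover the Full-batch Implicit Bias? A Classification of Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, full-batch steepest descent maximizes the margin in its own norm. With mini-batches and a fixed momentum parameter $\beta$, it is known to approach the maximum margin up to an error that vanishes as $\beta\to1$. We determine when this error is really present. In dimension at least three, and under a mild regularity condition on the norm, there are exactly three cases. If the unit ball is an ellipsoid, every $\beta\in(0,1)$ gives the exact maximum margin at every batch size. If it is a polytope, as for Signum, the exact maximum margin is reached once $\beta$ exceeds a data-dependent threshold below one. For every other norm, there is a single dataset on which every $\beta\in(0,1)$ leaves a positive margin gap. We also settle the question for all entry-wise and Schatten-$p$ norms in multi-class classification. In particular, on an open set of datasets, no fixed momentum gives mini-batch Muon its full-batch implicit bias. With $m$ batches per epoch, its gap there has order exactly $(m(1-\beta))^2$ as $\beta\to1$.

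## 1 Introduction

Normalized momentum SGD, Signum and Muon (Cutkosky and Mehta, 2020; Bernstein et al., 2018; Jordan et al., 2024) share one template. Each averages mini-batch gradients in a momentum buffer and then takes a steepest descent step, in the Euclidean, $\ell_\infty$ or spectral norm respectively. With full batches, the norm determines which classifier is learned: on separable data, the iterates maximize the margin measured in that norm (Gunasekar et al., 2018; Fan et al., 2025).

Li, Tang and Zou (2026) asked when this description survives mini-batching. They showed that it can fail without momentum and that variance reduction restores it. For the algorithm used in practice, with momentum $\beta$ and $m$ batches per epoch, they proved that the limiting margin is within $O((1-\beta)m^3)$ of the optimum. This bound treats all their norms alike, and it is positive for every fixed $\beta<1$ and $m\ge2$. Their experiments at $\beta=0.99$ nevertheless appear to reach the optimum in all three geometries. It was therefore unclear whether any of these algorithms has the full-batch implicit bias at fixed momentum, or whether all of them do.

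We show that the shape of the unit ball decides the question, and that the three algorithms above represent the three possible answers. Our contributions are the following.

- **A classification.** Among tame norms in dimension at least three, large fixed momentum recovers the exact maximum margin on every dataset if and only if the unit ball is an ellipsoid or a polytope (Theorem 4.1). All smooth norms and all semialgebraic norms are tame.
- **Exact recovery with rates.** For ellipsoids, any positive momentum suffices. For polytopes, a data-dependent threshold is sufficient and cannot be dispensed with. Above it, a small constant step size gives a margin gap of $O(1/t)$.
- **An obstruction for every other tame norm.** One dataset with at most three distinct points defeats all momentum parameters, initializations and vanishing step-size schedules. It comes from a geometric result that characterizes ellipsoids and polytopes together (Theorem 4.6).
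- **Muon.** In multi-class classification, Muon fails on an open set of datasets, and we find the exact order of its gap there (Theorem 4.7). Among entry-wise and Schatten norms, only the entry-wise $1$-, $2$- and $\infty$-norms give exact recovery (Corollary 4.8).

**Notations.** $E$ is a finite-dimensional space with inner product $\langle\cdot,\cdot\rangle$. It carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We write $|x|$ for Euclidean length, $\|\cdot\|_F$ for the Frobenius norm and $\Delta$ for the probability simplex. A *plane* is a two-dimensional linear subspace. Constants in $O(\cdot)$ do not depend on $t$.

## 2 Related Work

**Implicit Bias with Full Batches.** The Euclidean max-margin bias of gradient descent is due to Soudry et al. (2018). Telgarsky (2013) and Gunasekar et al. (2018) treat other norms. Fan et al. (2025) prove a margin gap of $\tilde O(t^{-1/2})$ for multi-class steepest descent with momentum. Gronich and Vardi (2026) study homogeneous networks, and Yang et al. (2026) study momentum mirror descent.

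**Mini-batches and Margin Maximization.** Unnormalized SGD keeps the Euclidean bias, with or without momentum (Nacson et al., 2019; Wang et al., 2022). For normalized methods, the closest work is Li, Tang and Zou (2026), whose setting we adopt. Baek et al. (2025) analyze cyclic Signum with momentum close to one, and Kim et al. (2026) extend the analysis of Li et al. to the row norm. These three results bound the gap from above by a quantity that tends to zero with $1-\beta$. They do not decide whether it vanishes at a fixed $\beta$.

**Origins of the Techniques.** Our Euclidean proof uses the orthogonal decomposition of Ji and Telgarsky (2019). Baek et al. (2025) observed, for Adam on structured data, that bounded reweighting of the samples preserves the Euclidean bias. Relative entropy to a dual optimum is a classical potential (Freund and Schapire, 1999), and sharp minima are known to tolerate small persistent errors (Nedić and Bertsekas, 2010). Our geometric argument builds on the Blaschke–Kakutani characterization of ellipsoids (Kakutani, 1939) and on Klee's (1959) characterization of polytopes.

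## 3 Preliminaries

**Problem Setup.** There are $n$ samples. Sample $i$ has a nonempty finite family of *constraints* $z_j\in E$, $j\in\mathcal J_i$, and $\mathcal J$ is the disjoint union of the $\mathcal J_i$. The loss is
$$\mathcal L(W)=\frac1n\sum_{i=1}^n\ell_i(W),\qquad \ell_i(W)=\log\Big(1+\sum_{j\in\mathcal J_i}e^{-\langle W,z_j\rangle}\Big).$$
In a *binary* dataset, sample $i$ has the single constraint $y_ix_i\in E$. In a *multi-class* dataset, $E=\mathbb R^{k\times d}$ and the constraints are $(e_{y_i}-e_c)x_i^\top$ for $c\ne y_i$, so $\mathcal L$ is the cross-entropy loss.

Put $Zq=\sum_jq_jz_j$, $R=\max_j\|z_j\|_*$ and $\operatorname{mar}(W)=\min_j\langle W,z_j\rangle$. By the minimax theorem, the maximum margin is
$$\gamma=\max_{\|W\|\le1}\operatorname{mar}(W)=\min_{q\in\Delta}\|Zq\|_*.$$

### 3.1 Optimization Algorithm

Let $n=mb$. Each epoch splits the samples into an ordered list of $m$ batches of size $b$, uniformly and independently of other epochs. Let $\mathcal B_t$ be the batch at step $t$, and let $\phi(G)=\arg\max_{\|V\|\le1}\langle G,V\rangle$. Starting from any $W_0$ and from $M_{-1}=0$, the algorithm is
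$$M_t=\beta M_{t-1}+\frac{1-\beta}{b}\sum_{i\in\mathcal B_t}\nabla\ell_i(W_t),\qquad W_{t+1}=W_t+\eta_tV_t,\qquad V_t\in\phi(-M_t).$$
Ties are broken arbitrarily, and $\beta\in(0,1)$ is fixed. We write
$$\lambda=\log(1/\beta),\qquad\kappa=\min\{1,m\lambda\},\qquad\tau_t=\sum_{s<t}\eta_s,\qquad\operatorname{gap}_t=\gamma-\frac{\operatorname{mar}(W_t)}{\|W_t\|}.$$
Note that $\lambda\sim1-\beta$ as $\beta\to1$, and that $\|W_t\|\le\|W_0\|+\tau_t$. A run is **exact** if $\mathcal L(W_t)\to0$ and $\operatorname{gap}_t\to0$.

**Assumptions.** The following two conditions hold throughout.

**Assumption 3.1.** The data are separable: $\gamma>0$.

**Assumption 3.2.** The step sizes are positive and nonincreasing, and $\tau_t\to\infty$. Their limit is denoted by $\eta_\infty$.

The converse direction of the classification also uses a condition on the norm.

**Definition 3.3.** A *vertex* of a three-dimensional convex body is a boundary point whose normal cone is three-dimensional. A norm is *tame* if every orthogonal projection of its unit ball onto a three-dimensional subspace has finitely many vertices.

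Smooth norms are tame, since their projected balls have no vertices. So is every norm definable in an o-minimal structure, since the vertex set is then both countable and definable. This covers semialgebraic norms and all entry-wise, Schatten and mixed $p$-norms.

## 4 Main Results

### 4.1 A Classification of Norms

**Theorem 4.1 (Trichotomy).** Let $\dim E\ge3$, let the norm be tame, and let $\eta_\infty=0$. Fix $b\ge1$ and $m\ge2$.

1. If the unit ball is an **ellipsoid**, every run is exact, for every dataset and every $\beta\in(0,1)$.
2. If it is a **polytope**, every dataset has a threshold $\beta_0<1$ such that every run with $\beta\in(\beta_0,1)$ is exact. However, for each $\beta$ there is a binary dataset on which $\liminf_t\operatorname{gap}_t>0$ almost surely.
3. **Otherwise**, there is one binary dataset with the following property. For every $\beta\in(0,1)$, initialization, schedule and tie-breaking rule, $\mathcal L(W_t)\to0$ and $\liminf_t\operatorname{gap}_t>0$ almost surely.

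The positive statements follow from Theorems 4.2 and 4.3. The negative statements follow from Proposition 4.5 and Theorem 4.6.

Exactness is easily lost when geometries are combined. Normalizing two blocks of parameters separately, each of dimension at least two, corresponds to a product of Euclidean balls. This falls under case 3, although each block alone is Euclidean.

### 4.2 Implicit Bias for Ellipsoids and Polytopes

Both results in this subsection hold in every dimension, for every $m\ge1$ and for every realization of the shuffling. The proofs are in Appendix B.

**Theorem 4.2 (Ellipsoids).** Suppose the unit ball is an ellipsoid and $4R\eta_\infty\le\lambda$. Let $U$ be the unit vector of maximum margin. Then $\|W_t\|\to\infty$ and
$$\Big\|\frac{W_t}{\|W_t\|}-U\Big\|=O(\tau_t^{-1/2}).$$

Thus the limit in Euclidean geometry involves no trade-off between batch size and momentum. These parameters affect only the constant in the rate.

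**Theorem 4.3 (Polytopes).** Suppose the unit ball is a polytope. There is $c>0$, depending only on the norm and the dataset, such that $m\lambda+\eta_\infty/\lambda\le c$ implies
$$\operatorname{mar}(W_t)\ge\gamma\tau_t-O(1),\qquad\operatorname{gap}_t=O(1/\tau_t).$$

Neither the primal nor the dual optimum needs to be unique. The bound of Li et al. (2026, Theorem 4.4) contains a fixed error and a term $\sum_{s<t}\eta_s^2/\tau_t$, and both are absent here. With a small constant step size, mini-batch Signum therefore has gap $O(1/t)$, with a data-dependent constant.

### 4.3 Implicit Bias for All Other Norms

Momentum weights a sample according to how recently it was seen, so the relative weight of two samples oscillates forever. We look for two samples such that oscillations of either sign push the iterate to the same side of the optimum. The proofs are in Appendix C.

**Definition 4.4 (Trap).** Let $z_1,z_2,a\in E$. For $\rho\in\mathbb R$ put $\Phi(\rho)=\phi(e^\rho z_1+z_2)$, and put $\Phi(\infty)=\phi(z_1)$ and $\Phi(-\infty)=\phi(z_2)$. The triple is a *trap of width* $\omega\ge0$ if:

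- (T1) $\langle V,z_1\rangle>0$, $\langle V,z_2\rangle>0$ and $\langle V,a\rangle\le0$ for all $\rho\in[-\infty,\infty]$ and $V\in\Phi(\rho)$.
- (T2) $\langle V,a\rangle<0$ whenever $|\rho|>\omega$ and $V\in\Phi(\rho)$.
- (T3) $\langle U,a\rangle=0$ for every max-margin solution $U$ of $\{z_1,z_2\}$.

**Proposition 4.5 (Traps Prevent Exactness).** Take a trap of width $\omega<\kappa/8$. Form the binary dataset with constraints $z_1$, $z_2$ and $n-2$ copies of $z_1+z_2$. If $m\ge2$ and $\eta_\infty=0$, then $\mathcal L(W_t)\to0$ and $\liminf_t\operatorname{gap}_t>0$ almost surely.

A trap of width zero therefore defeats every $\beta$. The next theorem is the core of the classification.

**Theorem 4.6 (Existence of Traps).**

1. Let the norm be tame, and let $F\subseteq E$ be a subspace with $\dim F\ge3$. If the restriction of $\|\cdot\|_*$ to $F$ is neither Euclidean nor polyhedral, then $F$ contains a trap of width zero.
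2. If $\dim E\ge3$ and the unit ball is a polytope, there are traps of arbitrarily small positive width.

Here "Euclidean" means induced by some inner product. A norm is Euclidean, or polyhedral, exactly when its dual is. So part 1 with $F=E$ supplies case 3 of Theorem 4.1.

### 4.4 Implicit Bias of Muon in Multi-class Classification

Multi-class constraints have rank one, whereas the traps above may consist of arbitrary matrices. Muon therefore needs its own construction. As in Li et al. (2026), Muon means the algorithm above for the spectral norm, with exact orthogonalization. The proofs are in Appendix D.

**Theorem 4.7 (Muon).** Let $k=3$, $d\ge3$ and $n\ge4$. There is a nonempty open set of separable multi-class datasets, with all classes present, each of which has constants $c,C>0$ with the following property. For all $m\ge2$ dividing $n$, all $W_0$ and all schedules with $\eta_\infty=0$:

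1. For every $\beta\in(0,1)$, Muon is almost surely not exact.
2. If $m\lambda\le c$, then $\mathcal L(W_t)\to0$ and, almost surely,
$$c\,(m\lambda)^2\le\liminf_t\operatorname{gap}_t\le\limsup_t\operatorname{gap}_t\le C\,(m\lambda)^2.$$

At fixed momentum, Muon thus needs a further device, such as the variance reduction of Li et al., to recover its full-batch bias. The gap is quadratic in $m(1-\beta)$, so it can be hard to see in an experiment with $\beta$ close to one.

**Corollary 4.8 (Entry-wise and Schatten Norms).** Let $p\in[1,\infty]$ and $\eta_\infty=0$. Consider the following property: for every separable multi-class dataset and every batch size, some $\beta\in(0,1)$ is almost surely exact. The entry-wise $p$-norm has this property if and only if $p\in\{1,2,\infty\}$. The Schatten $p$-norm has it if and only if $p=2$.

## 5 Conclusions and Limitations

Fixed momentum leaves a persistent error in the weights given to the samples. Ellipsoids tolerate any bounded multiplicative error, and polytopes tolerate a sufficiently small one. For every other tame norm in dimension at least three, and for Muon in particular, an arbitrarily small error can change the learned classifier.

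**Limitations.** The results concern linear models and sampling without replacement. The threshold in Theorem 4.3 comes from a compactness argument and may be very close to one. We do not classify norms that are not tame, and in case 3 we do not identify the limiting direction. The counterexample for the nuclear norm has a class with no samples. All the other multi-class counterexamples can be taken with every class present.

## Appendix A: Technical Lemmas

For $j\in\mathcal J_i$ let $s_j(W)=\exp(-\langle W,z_j\rangle-\ell_i(W))$. Then
$$-\nabla\ell_i=\sum_{j\in\mathcal J_i}s_jz_j,\qquad\sum_{j\in\mathcal J_i}s_j=1-e^{-\ell_i},$$
and $\log s_j$ is $2R$-Lipschitz. Define $\mu_{-1}=0$ and
$$\mu_{t,j}=\beta\mu_{t-1,j}+\mathbf 1\{i\in\mathcal B_t\}\,s_j(W_t).\tag{A.1}$$
Then $-M_t$ is a positive multiple of $Z\mu_t$, so $V_t\in\phi(Z\mu_t)$. The map $\phi$ has a closed graph and compact convex values, and it is upper semicontinuous.

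We write $\bar\mu=\mu/\|\mu\|_1$. Two positive vectors $\mu,q$ are *$\epsilon$-proportional* if $\max_j\mu_j/q_j\le e^\epsilon\min_j\mu_j/q_j$. These parameters add along chains of vectors. If also $q\in\Delta$, then $e^{-\epsilon}q_j\le\bar\mu_j\le e^\epsilon q_j$, and consequently
$$\|\bar\mu-q\|_1\le2\epsilon,\qquad\langle Zq,V\rangle\ge\|Zq\|_*-4R\epsilon\quad\text{for all }V\in\phi(Z\mu).\tag{A.2}$$

The soft margin $f(W)=-\log\sum_je^{-\langle W,z_j\rangle}$ is concave and satisfies $f\le\operatorname{mar}$. Its gradient is $Z\pi(W)$, where $\pi(W)\in\Delta$ and $\pi_j(W)\propto e^{-\langle W,z_j\rangle}$.

**Lemma A.1 (Momentum Weights).** Suppose $\theta:=2R\eta_\infty/\lambda\le1/2$. For every $j$,
$$\frac{e^{-3m\lambda}}{(1+\theta)m\lambda}\le\liminf_t\frac{\mu_{t,j}}{s_j(W_t)}\le\limsup_t\frac{\mu_{t,j}}{s_j(W_t)}\le2+\frac1{(1-\theta)m\lambda}.$$
In particular, $\mu_t$ and $s(W_t)$ are $(5m\lambda+3\theta)$-proportional for all large $t$.

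*Proof.* Fix $\theta'\in(\theta,1)$ and $t_0$ with $2R\eta_{t_0}\le\theta'\lambda$. A visit to the sample at time $u$ contributes $\beta^{t-u}s_j(W_u)/s_j(W_t)$ to the ratio. For $u\ge t_0$, this lies between $e^{-(1+\theta')\lambda(t-u)}$ and $e^{-(1-\theta')\lambda(t-u)}$. The visits before $t_0$ contribute $o(1)$ in total.

The current epoch contains at most one visit. The $l$-th previous epoch contains exactly one, and its age is between $(l-1)m$ and $(l+1)m$. Sum the two geometric series, use $1/x\le1/(1-e^{-x})\le1+1/x$, and let $\theta'\downarrow\theta$. This gives the two bounds. Their quotient is at most
$$(1+2m\lambda)\,e^{3m\lambda}\,\frac{1+\theta}{1-\theta}<e^{5m\lambda+3\theta}.\qquad\blacksquare$$

**Lemma A.2 (Large Momentum).** Suppose $\epsilon:=6m\lambda+10R\eta_\infty/\lambda\le\gamma/(8R)$. Then $\mathcal L(W_t)\to0$, and $\mu_t$ is $\epsilon$-proportional to $\pi(W_{t+1})$ for all large $t$.

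*Proof.* Since $\gamma\le R$, we have $\lambda\le1$ and $\theta\le1/2$. The vectors $s(W_t)$ and $s(W_{t+1})$ are $4R\eta_t$-proportional. By Lemma A.1, $\mu_t$ and $s(W_{t+1})$ are therefore $(\epsilon-m\lambda/2)$-proportional for large $t$. Convexity and (A.2) give
$$\mathcal L(W_{t+1})-\mathcal L(W_t)\le-\frac{\eta_t}{n}\langle Zs(W_{t+1}),V_t\rangle\le-\frac{\gamma\eta_t}{2n}\|s(W_{t+1})\|_1\le-\frac{\gamma\eta_t}{2n}\big(1-e^{-\mathcal L(W_{t+1})}\big).$$
Since $\tau_t\to\infty$, the loss tends to zero. Hence $s(W_{t+1})$ and $\pi(W_{t+1})$ are $o(1)$-proportional. $\blacksquare$

**Lemma A.3 (Persistent Oscillation).** Let $m\ge2$ and $\eta_\infty=0$. Suppose constraints $1$ and $2$ belong to different samples, and put $\rho_t=\log(\mu_{t,1}/\mu_{t,2})$ for $t\ge m$. For every $\rho^*\in\mathbb R$, almost surely,
$$\liminf_{T\to\infty}\frac1{\tau_T}\sum_{m\le t<T}\eta_t\,\mathbf 1\{|\rho_t-\rho^*|\ge\kappa/8\}\ge\frac1{12}.$$

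*Proof.* By (A.1), $\rho_t$ does not change at a step that visits neither sample. At a step that visits only the sample of constraint $j\in\{1,2\}$, it changes in absolute value by
$$-\log\big(1-s_j(W_t)/\mu_{t,j}\big)\ge s_j(W_t)/\mu_{t,j}.$$
This is at least $\kappa/4$ for large $t$, by Lemma A.1 and $2+1/(m\lambda)\le3/\kappa$.

In a given epoch, let $r_1,r_2\in\{0,\dots,m-1\}$ be the batch positions of the two samples. Put $u=|r_1-r_2|$, $v=m-\max(r_1,r_2)$ and $X=\min(u,v)$. If $u>0$, then $\rho_t$ is constant for $u$ steps, jumps, and is constant for $v$ steps. So in every late epoch, at least $X$ steps satisfy $|\rho_t-\rho^*|\ge\kappa/8$.

Each ordered pair of distinct positions has probability $b^2/(n(n-1))\ge1/m^2$. Therefore
$$\mathbb EX\ge\frac2{m^2}\sum_{u,v\ge1,\ u+v\le m}\frac{uv}{m}=\frac2{m^3}\binom{m+2}4\ge\frac m{12}.$$
By the strong law of large numbers, these steps have lower density at least $1/12$. Summation by parts transfers this bound to the nonincreasing weights $\eta_t$. $\blacksquare$

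## Appendix B: Proofs in Section 4.2

### B.1 Proof of Theorem 4.2

After a linear change of coordinates, the norm is induced by $\langle\cdot,\cdot\rangle$. Then $\gamma U$ is the point of least norm in the convex hull of the constraints. Put $G_t=Z\bar\mu_t$, so that
$$V_t=G_t/\|G_t\|,\qquad\gamma\le\langle U,G_t\rangle\le\|G_t\|\le R.$$
Write $W_t=A_tU+P_t$ with $P_t\perp U$. Then $A_t\ge A_0+\gamma\tau_t/R$. Take $t$ large enough that $A_t\ge0$ and that the proportionality in Lemma A.1 holds, with parameter $\epsilon=5m\lambda+3\theta$.

Put $h=\max\{\operatorname{mar}(W_t),0\}$ and $y_j=\langle W_t,z_j\rangle-h$. Since $\gamma U$ lies in the convex hull of the constraints, $h\le\gamma A_t$. The sample that attains the margin gives $\|s(W_t)\|_1\ge e^{-h}/2$, while $s_j(W_t)\le e^{-y_j-h}$. Thus $\bar\mu_{t,j}\le2e^\epsilon e^{-y_j}$, and
$$\langle W_t,G_t\rangle=h+\sum_j\bar\mu_{t,j}y_j\le\gamma A_t+2e^\epsilon\sum_{j:\,y_j>0}y_je^{-y_j}\le\gamma A_t+e^\epsilon|\mathcal J|.$$
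Subtracting $A_t\langle U,G_t\rangle\ge\gamma A_t$ gives $\langle P_t,G_t\rangle\le e^\epsilon|\mathcal J|$. Hence
$$\|P_{t+1}\|^2\le\|P_t\|^2+2\eta_te^\epsilon|\mathcal J|/\gamma+\eta_t^2.$$
So $\|P_t\|=O(\sqrt{\tau_t})$, while $A_t$ grows linearly in $\tau_t$. $\blacksquare$

### B.2 Proof of Theorem 4.3

**Constants.** Let $\mathcal Q=\{q\in\Delta:\|Zq\|_*=\gamma\}$, and fix $q^\circ$ in the relative interior of this compact convex set. For a vertex $v$ of the polytope put
$$D(v)=\gamma-\langle Zq^\circ,v\rangle\ge0.$$
If $D(v)=0$, the affine function $q\mapsto\langle Zq,v\rangle$ attains its maximum over $\mathcal Q$ at $q^\circ$. It therefore equals $\gamma$ on all of $\mathcal Q$. Let $D_0\in(0,2\gamma]$ be the least positive value of $D(v)$, and put $\delta=D_0/(4R)$.

There is $\alpha\in(0,D_0/4]$ such that, for all $\pi\in\Delta$,
$$\|Z\pi\|_*\le\gamma+\alpha\quad\Longrightarrow\quad\min_{q\in\mathcal Q}\mathrm{KL}(q\,\|\,\pi)<\delta^2/2.\tag{B.1}$$
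Otherwise, counterexamples $\pi^{(l)}$ with $\alpha\to0$ would have a subsequence converging to some $q\in\mathcal Q$. Along it $\mathrm{KL}(q\,\|\,\pi^{(l)})\to0$, a contradiction.

Choose $c$ so that the $\epsilon$ of Lemma A.2 satisfies $4R\epsilon\le\alpha$. That lemma applies, since $\alpha\le\gamma/2$. For large $t$, with $\pi=\pi(W_{t+1})$, (A.2) gives
$$\langle Z\pi,v\rangle\ge\|Z\pi\|_*-\alpha\quad\text{for all }v\in\phi(Z\mu_t).\tag{B.2}$$

**A potential.** Define
$$f_{\mathcal Q}(W)=\min_{q\in\mathcal Q}\Big\{\langle W,Zq\rangle+\sum_jq_j\log q_j\Big\}=f(W)+\min_{q\in\mathcal Q}\mathrm{KL}(q\,\|\,\pi(W)),$$
$$\Psi(W)=2\min\{f(W)+\delta^2/2,\ f_{\mathcal Q}(W)\}-\langle W,Zq^\circ\rangle.$$
The function $\Psi$ is concave. Since $f(W)\le\operatorname{mar}(W)\le\langle W,Zq^\circ\rangle$, we have $\Psi\le\operatorname{mar}+\delta^2$.

At $W_{t+1}$, the function $\Psi$ has a supergradient $Z(2q-q^\circ)$. Here $q=\pi$ if the first term attains the minimum, and otherwise $q$ is the minimizer defining $f_{\mathcal Q}(W_{t+1})$. We claim that every vertex $v$ of the face $\phi(Z\mu_t)$ satisfies
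$$\langle Z(2q-q^\circ),v\rangle-\gamma=2\big(\langle Zq,v\rangle-\gamma\big)+D(v)\ge0.\tag{B.3}$$

*Case 1: the first term attains the minimum.* By (B.1), $\|Z\pi\|_*>\gamma+\alpha$. So (B.2) gives $\langle Zq,v\rangle\ge\gamma$.

*Case 2: it does not.* Then $q\in\mathcal Q$, and $\|q-\pi\|_1\le\delta$ by Pinsker's inequality. If $D(v)=0$, then $\langle Zq,v\rangle=\gamma$. If $D(v)\ge D_0$, then (B.2) gives
$$\langle Zq,v\rangle\ge\gamma-\alpha-R\delta\ge\gamma-D_0/2.$$

This proves (B.3). Since $V_t$ is a convex combination of these vertices, concavity gives $\Psi(W_{t+1})-\Psi(W_t)\ge\gamma\eta_t$ for all large $t$. Summing yields $\operatorname{mar}(W_t)\ge\gamma\tau_t-O(1)$. The bound on the gap follows from $\|W_t\|\le\|W_0\|+\tau_t$. $\blacksquare$

## Appendix C: Proofs in Section 4.3

### C.1 Proof of Proposition 4.5

Let $\nu_t=\sum_{j\ge3}\mu_{t,j}$. Then $Z\mu_t=(\mu_{t,1}+\nu_t)z_1+(\mu_{t,2}+\nu_t)z_2$, so
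$$V_t\in\Phi(\rho_t'),\qquad\rho_t'=\log\frac{\mu_{t,1}+\nu_t}{\mu_{t,2}+\nu_t}.$$
The graph of $\Phi$ over $[-\infty,\infty]$ is compact. By (T1), there is thus $c_1>0$ with $\langle W_t,z_i\rangle\ge c_1\tau_t-O(1)$ for $i=1,2$. Hence the loss tends to zero, and $s_j(W_t)/s_i(W_t)\to0$ for $j\ge3$ and $i\le2$. By Lemma A.1, $\rho_t'=\rho_t+o(1)$.

By (T2) and compactness, there is $c_2>0$ such that $\langle V_t,a\rangle\le-c_2$ at every late step with $|\rho_t|\ge\kappa/8$. At every other step, $\langle V_t,a\rangle\le0$. Lemma A.3 now shows that, almost surely, every limit point $W$ of $W_t/\|W_t\|$ satisfies $\langle W,a\rangle\le-c_2/12$.

The copies of $z_1+z_2$ do not change the max-margin solutions. By (T3), the maximum of $\operatorname{mar}$ over the compact set $\{W:\|W\|\le1,\ \langle W,a\rangle\le-c_2/12\}$ is less than $\gamma$. $\blacksquare$

### C.2 Proof of Theorem 4.6, Part 1

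We use three classical theorems.

- **Ewald, Larman and Rogers (1970).** The directions of the segments in the boundary of a convex body in $\mathbb R^3$ form a null subset of the sphere.
- **Kakutani (1939).** A three-dimensional real normed space is Euclidean if every plane is the range of a linear projection of norm one.
- **Klee (1959).** A convex body with the origin in its interior is a polytope if all its two-dimensional sections through the origin are polygons.

Write $N$ for the restriction of $\|\cdot\|_*$ to $F$. Assume that $F$ contains no trap of width zero. We show that $N$ is Euclidean or polyhedral.

**Step 0: Reduction to dimension three.** Suppose the claim holds on every three-dimensional subspace of $F$. Then every plane is either Euclidean or polygonal, and two planes that share a line have the same type. Any two planes each share a line with a common third plane, so all planes have the same type. The parallelogram law or Klee's theorem then gives the claim for $F$.

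So let $\dim F=3$. For triples in $F$, conditions (T1)–(T3) depend only on the orthogonal projections of $V$ and $U$ onto $F$. We may therefore replace the unit ball by its projection $K\subset F$, whose support function is $N$. Now $\phi(g)$ denotes the face of $K$ exposed by $g$. For $v\in\partial K$ let
$$C_v=\{g\in F:\langle v,g\rangle=N(g)\}$$
be its normal cone. By tameness, $K$ has finitely many vertices.

**Step 1: Good planes.** Call a plane $H\subset F$ *good* if $\partial K$ contains no segment orthogonal to $H$, and no two-dimensional cone $C_v$ lies in $H$.

Almost every plane is good. For the first condition, this is the Ewald–Larman–Rogers theorem. For the second, fix a plane $L$ and consider the two-dimensional cones $C_v$ that have points strictly on both sides of $L$. Each meets $L$ in a ray through its relative interior. Distinct normal cones have disjoint relative interiors, and $C_{-v}=-C_v$. So each line through the origin in $L$ lies in at most one of the planes spanned by these cones. This set of planes is analytic, hence measurable, and it is null by Fubini's theorem. Countably many choices of $L$ account for all two-dimensional cones.

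For a good plane $H$, define the shadow boundary
$$S_H=\bigcup_{g\in H\setminus\{0\}}\phi(g).$$
Orthogonal projection onto $H$ maps $S_H$ homeomorphically onto the boundary of the projection of $K$. Thus $S_H$ is a simple closed curve. We record three facts.

- (a) If $v\in S_H$ is not a vertex, then $C_v\cap H$ is a single ray, because $H$ is good.
- (b) If $A\subset H\setminus\{0\}$ is connected, so is $\bigcup_{g\in A}\phi(g)$, because $\phi$ is upper semicontinuous with convex values.
- (c) A nondegenerate arc of $S_H$ projects to a set that spans $H$. So it lies in at most one plane $a^\perp$, and in that case $a\notin H$.

A *piece* of $S_H$ is a connected component of $S_H$ with the vertices removed.

**Step 2: Every piece lies in a plane.** By (c), it suffices to prove this for a short closed arc $I$ within a piece. Take $I$ so short that some functional $\langle g_0,\cdot\rangle$ is positive on it. Suppose $I$ lies in no plane.

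Project $I$ radially onto $\{\langle g_0,\cdot\rangle=1\}$. The convex hull of the image is two-dimensional, so it has an exposed point other than the images of the two endpoints. Hence there are an interior point $U$ of $I$ and a vector $a\in F$ with
$$\langle U,a\rangle=0,\qquad\langle v,a\rangle<0\quad\text{for all }v\in I\setminus\{U\}.$$
Let $g$ generate the ray $C_U\cap H$, with $N(g)=1$. If $v\in\phi(g)\setminus\{U\}$, the segment $[U,v]$ lies in $S_H$ and begins inside $I$. By linearity, $\langle v,a\rangle<0$. Thus
$$\mathcal O=\{U\}\cup\{v\in S_H:\langle v,a\rangle<0\}$$
is relatively open in $S_H$ and contains $\phi(g)$.

Choose a nonzero $h\in H$ with $\langle U,h\rangle=0$, and put $z_{1,2}=g\pm\varepsilon h$. For small $\varepsilon>0$, every $V\in\phi(g')$ with $g'\in[z_1,z_2]$ lies in $\mathcal O$ and satisfies $\langle V,z_i\rangle\ge1-3\varepsilon N(h)>0$. This is (T1). By (a), $U\notin\phi(g')$ for $g'\ne g$, which gives (T2) with $\omega=0$. Finally, for $W\in K$,
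$$\min_i\langle W,z_i\rangle=\langle W,g\rangle-\varepsilon|\langle W,h\rangle|\le1.$$
Equality holds exactly when $W$ and $U$ have the same projection onto $H$, that is, when $W=U$. This gives (T3). We have built a trap of width zero, a contradiction.

**Step 3: If $K$ has no vertex, then $N$ is Euclidean.** For good $H$, the whole curve $S_H$ is one piece. So it lies in a plane $a^\perp$ with $a\notin H$. For $g\in H\setminus\{0\}$, $v\in\phi(g)$ and $x\in\mathbb R$,
$$N(g+xa)\ge\langle v,g+xa\rangle=N(g).\tag{C.1}$$
Thus the projection onto $H$ along $a$ has norm one. Good planes are dense and these projections are bounded, so every plane is the range of a norm-one projection. Kakutani's theorem applies.

**Step 4: If $K$ has a vertex, then $N$ is polyhedral.** Let $\Omega$ be the complement of the union of the normal cones of the vertices. It is open. If $\Omega$ is empty, $N$ is a maximum of finitely many linear functions and we are done. Suppose it is nonempty.

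*We first find an open set on which $N$ is constant in one direction.* By Fubini's theorem, choose $g\in\Omega$ such that almost every plane through $g$ is good. Fix $w\in\phi(g)$, which is not a vertex. Infinitely many good planes $H\ni g$ meet the interior of the normal cone of a vertex. For each of them, the piece of $S_H$ containing $w$ ends at some vertex $v$. Since $w\ne\pm v$, Step 2 places this piece in $\operatorname{span}(w,v)$.

There are finitely many vertices, so two such planes $H_1\ne H_2$ give the same plane $\operatorname{span}(w,v)=a^\perp$. By (c), $a\notin H_1\cup H_2$. By (b), $\phi(g')\subset a^\perp$ for all $g'\in H_1\cup H_2$ near $g$. As in (C.1), each such $g'$ minimizes $N$ on the line $g'+\mathbb Ra$.

For $g'\in H_1\setminus H_2$ near $g$, this line meets $H_2$ at a point $g''\ne g'$ near $g$. Both points are minimizers, so $N$ is constant on $[g',g'']$. The open segments $(g',g'')$ fill a nonempty open set $\Omega'\subset\Omega$. On this set $N$ is locally constant in the direction $a$, so
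$$\phi(h)\subset a^\perp\quad\text{for all }h\in\Omega'.$$

*We now follow the direction $a$ out of $\Omega$.* Fix $h\in\Omega'$. It is not parallel to $a$, since $N(h)>0$. Choose $h_l\to h$ in $\Omega'$ and $a_l\to a$ such that each pair $h_l,a_l$ spans a good plane. Let $x_l\in(0,\infty]$ be the first $x>0$ at which $h_l+xa_l$ leaves $\Omega$.

By (b), the faces $\phi(h_l+xa_l)$ with $0\le x<x_l$ lie in one piece $\Gamma_l$. For small $x$ they lie in $a^\perp$, and by (a) they sweep out a nondegenerate arc. By Step 2 and (c), $\Gamma_l\subset a^\perp$. Hence, for $x<x_l$ and $v\in\phi(h_l+xa_l)$,
$$xN(a_l)-N(h_l)\le N(h_l+xa_l)=\langle v,h_l+x(a_l-a)\rangle\le N(h_l)+xN(a_l-a).$$
So the numbers $x_l$ are finite and bounded for large $l$.

The face $\phi(h_l+x_la_l)$ contains a vertex, by the definition of $x_l$. It also contains a point $w_l$ in the closure of $\Gamma_l$. If $w_l$ is a vertex, call it $v_l$. Otherwise $w_l\in\Gamma_l$, and we move from $w_l$ along a segment in this face until we first meet a vertex $v_l$. In both cases $v_l$ lies in the closure of $\Gamma_l$, so $v_l\in a^\perp$.

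Pass to a subsequence along which $v_l=v$ is constant and $x_l\to x$. Then
$$\langle v,h\rangle=\langle v,h+xa\rangle=N(h+xa)\ge N(h),$$
where the last inequality holds because $\phi(h)\subset a^\perp$. So $h\in C_v$, which contradicts $h\in\Omega$. $\blacksquare$

### C.3 Proof of Theorem 4.6, Part 2

Let $\phi(g)$ be a facet, with $\|g\|_*=1$, and let $U,V_+,V_-$ be three distinct vertices of it. They are linearly independent. Choose $h$ with $\langle U,h\rangle=0$ and $\langle V_\pm,h\rangle=\pm1$. Choose $a$ with $\langle U,a\rangle=0$ and $\langle\cdot,a\rangle<0$ on the rest of the facet. For $\zeta\in(0,1]$ put
$$z_{1,2}=g+\varepsilon(\zeta a\pm h).$$
For small $\varepsilon>0$, the set $\Phi(\rho)$ consists of the maximizers of $\langle\cdot,\zeta a+\tanh(\rho/2)h\rangle$ over the facet. After decreasing $\varepsilon$ if needed, (T1) holds.

Since $\Phi(0)=\{U\}$ and $\langle U,z_1\rangle=\langle U,z_2\rangle$, the only max-margin solution is $U$. This gives (T3). Comparison with $V_\pm$ shows that $U\in\Phi(\rho)$ only if $|\tanh(\rho/2)|\le\zeta\max_\pm|\langle V_\pm,a\rangle|$. So (T2) holds with a width that tends to zero with $\zeta$. $\blacksquare$

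## Appendix D: Proofs in Section 4.4

Let $k=3$. The columns of every constraint lie in $\mathbf 1^\perp$. We identify this plane with $\mathbb R^2$ through the orthonormal basis $(e_1-2e_2+e_3)/\sqrt6$, $(e_1-e_3)/\sqrt2$.

Projecting columns onto $\mathbf 1^\perp$ preserves margins, does not increase Schatten norms, and maps steepest directions to steepest directions. We therefore work with the projected $2\times d$ matrices. The projection $\widehat W_t$ of $W_t/\|W_t\|$ has norm at most one and margin $\gamma-\operatorname{gap}_t$.

Put $u_\pm=(\sqrt3/2,\pm1/2)^\top$, and write each feature vector as $x/\sqrt2$. The constraints of a sample are then as follows.

| Class | Constraints |
|---|---|
| 1 | $u_+x^\top$ and $(u_+-u_-)x^\top$ |
| 2 | $-u_+x^\top$ and $-u_-x^\top$ |
| 3 | $u_-x^\top$ and $(u_--u_+)x^\top$ |

### D.1 Proof of Theorem 4.7

**Polar factors.** Let $G$ have rank two, smaller singular value $\sigma(G)$, and polar decomposition $G=SO$ with $OO^\top=I_2$. If $\|V\|\le1$, the symmetric part of $I-VO^\top$ is positive semidefinite and $\|V\|_F^2\le2$. Hence
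$$\langle G,O-V\rangle\ge\sigma(G)\operatorname{tr}(I-VO^\top)\ge\tfrac12\sigma(G)\|O-V\|_F^2.\tag{D.1}$$
If $V\in\phi(G')$, the left side is at most $\langle G-G',O-V\rangle$. Therefore
$$\|O-V\|_F\le\frac{2\|G-G'\|_F}{\sigma(G)},\qquad\|G\|_*-\langle G,V\rangle\le\frac{2\|G-G'\|_F^2}{\sigma(G)}.\tag{D.2}$$

**The datasets.** Put $x_1=(1,2,1)$ and $x_2=(1,2,-1)$ in class 1, and $x_3=(1,-2,0)$ in class 3. Put the other samples at $(-3,0,0)$ in class 2. Append zeros if $d>3$. Let
$$z_1=u_+x_1^\top,\qquad z_2=u_+x_2^\top,\qquad z_3=u_-x_3^\top.$$
The matrix $U_0=[I_2\ \ 0]$ has inner product $1+\sqrt3/2$ with these three constraints, and at least $2$ with all the others. Moreover,
$$\tfrac14z_1+\tfrac14z_2+\tfrac12z_3=\operatorname{diag}(\sqrt3/2,1)\,U_0.$$
So $\gamma=1+\sqrt3/2$, and $U_0$ is the unique primal optimum by (D.1).

Any dual optimum $q$ is supported on $\{1,2,3\}$ and satisfies $Zq=SU_0$ with $S$ symmetric. The third column forces $q_1=q_2$, and symmetry forces $q_1+q_2=q_3$. So the dual optimum is also unique.

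Optimal sets vary upper semicontinuously with the data. Hence every dataset in a small neighborhood has the following properties.

- The vectors $x_1,x_2,x_3$ are linearly independent.
- Every dual optimum $q$ has support exactly $\{1,2,3\}$, so $Zq$ has rank two.
- The primal optimum $U$ is unique, and all the other constraints are slack at $U$.
- Every positive combination of $x_1,x_2$ makes an angle in $(120^\circ,130^\circ)$ with $x_3$. For the base dataset, its cosine lies in $[-3/5,-3/\sqrt{30}]$.

Fix such a dataset and a dual optimum $q^*$. Put $G^*=Zq^*$ and $\rho^*=\log(q_1^*/q_2^*)$.

**A one-sided functional.** For positive weights $\mu_1,\mu_2,\mu_3$, let
$$G=\sum_{i\le3}\mu_iz_i=u_+y^\top+\mu_3u_-x_3^\top,\qquad y=\mu_1x_1+\mu_2x_2.$$
Put $\xi=x_3/|x_3|$. Write $y=|y|(\xi\cos\psi+\nu\sin\psi)$, where $\nu\perp\xi$ is a unit vector and $\psi\in(120^\circ,130^\circ)$.

The polar factor $O$ of $G$ is an isometry on $\operatorname{span}(\xi,\nu)$ and vanishes on its orthogonal complement. Since $\det[G\xi,G\nu]>0$, the vector $O\nu$ is $O\xi$ rotated by $+90^\circ$. If $O\xi$ has polar angle $-30^\circ-\vartheta$, then
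$$\langle G,O\rangle=\mu_3|x_3|\cos\vartheta+|y|\cos(\psi-60^\circ-\vartheta).$$
The polar factor maximizes this expression, so $0<\vartheta<\psi-60^\circ<70^\circ$. The same holds for $U$, which is the polar factor for $\mu=q^*$. Hence $\langle U\xi,O\xi\rangle\ge\cos70^\circ>1/3$.

Let $\nu^*$ be the vector $\nu$ for $\mu=q^*$, and define the linear functional
$$\Lambda(W)=\langle U\nu^*,W\nu^*\rangle-\langle U\xi,W\xi\rangle.$$
We have $O\nu^*=\langle\nu,\nu^*\rangle O\nu$ and $\langle U\nu^*,O\nu\rangle=\langle U\xi,O\xi\rangle$. With $\rho=\log(\mu_1/\mu_2)$, it follows that
$$\Lambda(O)=-\big(1-\langle\nu,\nu^*\rangle\big)\langle U\xi,O\xi\rangle\le-\tfrac16|\nu-\nu^*|^2\le-c_1\min\{1,|\rho-\rho^*|\}^2\tag{D.3}$$
for some $c_1>0$. For the last step, the components of $x_1,x_2$ orthogonal to $\xi$ are linearly independent. So $\nu$ turns strictly monotonically with $\rho$, at nonzero speed, through a total angle less than $180^\circ$.

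The functional also controls the margin. For $\|W\|\le1$, (D.1) gives
$$\begin{aligned}\gamma-\operatorname{mar}(W)\ge\langle G^*,U-W\rangle&\ge\sigma(G^*)\big[(1-\langle U\xi,W\xi\rangle)+(1-\langle U\nu^*,W\nu^*\rangle)\big]\\&\ge\sigma(G^*)\,|\Lambda(W)|.\end{aligned}\tag{D.4}$$

**Lower bound.** By uniqueness of $U$ and slackness, there are $\varepsilon_0,c_0>0$ such that $\|W\|\le1$ and $\operatorname{mar}(W)\ge\gamma-2\varepsilon_0$ imply
$$\langle W,z_j\rangle\ge\max_{i\le3}\langle W,z_i\rangle+c_0\quad\text{for all }j\notin\{1,2,3\}.$$

Consider the event that $\mathcal L(W_t)\to0$ and $\limsup_t\operatorname{gap}_t\le\varepsilon_0$. On it, $\|W_t\|\to\infty$. So Lemma A.1 gives $\mu_{t,j}=o(\min_{i\le3}\mu_{t,i})$ for all $j\notin\{1,2,3\}$.

Let $G_t=\sum_{i\le3}\mu_{t,i}z_i$, with polar factor $O_t$. The factorization
$$G=[u_+,u_-]\operatorname{diag}(|y|,\mu_3|x_3|)\,[y/|y|,\xi]^\top$$
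shows that $\sigma(G_t)$ is at least a positive constant times $\min_{i\le3}\mu_{t,i}$. By (D.2), $V_t=O_t+o(1)$. Now (D.3) and Lemma A.3 give $\limsup_t\Lambda(W_t)/\tau_t\le-c_1\kappa^2/768$. Applying (D.4) to $\widehat W_t$, we obtain
$$\liminf_t\operatorname{gap}_t\ge\sigma(G^*)\,c_1\kappa^2/768\tag{D.5}$$
almost surely on this event. Every exact run belongs to the event, so part 1 follows.

**Upper bound.** Every dual optimum gives a matrix of rank two. By compactness, there is $\sigma_0>0$ such that each $\pi\in\Delta$ satisfies $\|Z\pi\|_*\ge\gamma+\sigma_0$ or $\sigma(Z\pi)\ge\sigma_0$.

Let $m\lambda$ be small. By Lemma A.2, the loss tends to zero, and $\mu_t$ is eventually $6m\lambda$-proportional to $\pi=\pi(W_{t+1})$. In the first alternative, (A.2) gives $\langle Z\pi,V_t\rangle\ge\gamma$. In the second, (D.2) with $G=Z\pi$ and $G'=Z\bar\mu_t$ gives $\langle Z\pi,V_t\rangle\ge\gamma-C(m\lambda)^2$. By concavity,
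$$f(W_{t+1})-f(W_t)\ge\eta_t\big(\gamma-C(m\lambda)^2\big)$$
for all large $t$. Summing gives $\limsup_t\operatorname{gap}_t\le C(m\lambda)^2$. For small $m\lambda$ this is below $\varepsilon_0$, so (D.5) applies with $\kappa=m\lambda$. This proves part 2. $\blacksquare$

### D.2 Proof of Corollary 4.8

The positive cases are Theorems 4.2 and 4.3. The spectral norm is covered by Theorem 4.7.

**Entry-wise norms.** Let $p\notin\{1,2,\infty\}$, with conjugate exponent $p'$. Take $k=2$ and $d=3$. Every element of
$$F=\{(e_1-e_2)x^\top:x\in\mathbb R^3\}$$
is the constraint of a sample of either class. On $F$ the dual norm is $2^{1/p'}\|x\|_{p'}$, which is neither Euclidean nor polyhedral. Theorem 4.6 and Proposition 4.5 apply.

**Schatten norms.** Let $1\le p<\infty$ with $p\ne2$, and take $k=3$, $d=2$ and $m\ge2$. Put $x_1=(1,2)$ in class 1 and $x_2=(1,-2)$ in class 3. With $z_1=u_+x_1^\top$ and $z_2=u_-x_2^\top$, define
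$$G(s)=\frac{1+s}2z_1+\frac{1-s}2z_2=\begin{pmatrix}\sqrt3/2&\sqrt3\,s\\ s/2&1\end{pmatrix},\qquad|s|\le1.$$
Let $r$ be the ratio of the smaller singular value of $G(s)$ to the larger. Since $r+1/r=\|G\|_F^2/\det G$, this ratio decreases strictly from $\sqrt3/2$ to $0$ as $|s|$ goes from $0$ to $1$.

The steepest direction $V(s)$ is unique. It has the singular vectors of $G(s)$ and singular values proportional to $(1,r^{p'-1})$, where $r^\infty=0$. Taking the cofactor matrix swaps the two singular values. So $V(s)$ is a positive multiple of
$$G(s)+\chi\operatorname{cof}G(s),\qquad\chi=\frac{r^{p'-1}-r}{1-r^{p'}}.$$
The coefficient $\chi$ is strictly monotone in $r$. For $p=1$ it equals $-r$. For $p>1$ and $r=e^{-2\vartheta}$ it equals $\sinh((2-p')\vartheta)/\sinh(p'\vartheta)$, which is strictly monotone because $0<|2-p'|<p'$.

Let $\chi_0$ be its value at $s=0$, and put
$$\Lambda(W)=\big(1+\tfrac{\sqrt3}2\chi_0\big)W_{11}-\big(\tfrac{\sqrt3}2+\chi_0\big)W_{22}.$$
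Then $\Lambda(G+\chi\operatorname{cof}G)=(\chi-\chi_0)/4$. So $\Lambda(V(0))=0$, and $\Lambda(V(s))$ has one strict sign for all $s\ne0$.

The matrix $U=V(0)$ is proportional to $\operatorname{diag}(w,1)$ with $w=(\sqrt3/2)^{p'-1}<1$. In these units, its inner product is $1+w\sqrt3/2<2$ with both $z_1$ and $z_2$, and $2$ with the other two constraints. For $p>1$, place any further samples at $(-3/w,0)$ in class 2. For $p=1$, place them at $2x_1$ in class 1. Their constraints are slack as well. Thus $U$ is the unique max-margin solution, and only $z_1,z_2$ are tight.

In an exact run, $\widehat W_t\to U$ and $\|W_t\|\to\infty$. By Lemma A.1, the weights of the slack constraints are negligible. Upper semicontinuity then gives $V_t=V(\tanh(\rho_t/2))+o(1)$. Outside a null event, Lemma A.3 yields $\liminf_t|\Lambda(\widehat W_t)|>0$. This contradicts $\Lambda(U)=0$, so for every $\beta$ the probability of an exact run is zero. $\blacksquare$
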